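# Bounded-Hops Broadcast with Power Ratio (1+ε) ln n and Hop Factor O(log n / log log n)

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-Power Bounded-Hops Broadcast asks for a spanning arborescence of depth at most $d$ and minimum total power in a network of $n$ nodes with arbitrary, possibly asymmetric, power requirements. Calinescu, Kapoor and Sarwat obtained depth $O(d\log n)$ with power $O(\log n)$ times the optimum. We improve both bounds. For every fixed $\epsilon>0$, a deterministic polynomial-time algorithm achieves depth $O(d\log n/\log\log n)$ and power at most $(1+\epsilon)\ln n$ times the optimum. The same holds for Min-Power Bounded-Hops Symmetric Connectivity, and for Min-Power Bounded-Hops Strong Connectivity with $2+\epsilon$ in place of $1+\epsilon$.

For broadcast, the leading constant of the power ratio is optimal unless P = NP. We prove that the order of the hop factor is also optimal unless FPT = W[1]. With asymmetric requirements, no deterministic polynomial-time algorithm with polylogarithmic power ratio can reduce this factor by a computable, nondecreasing, unbounded function of $n$.

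When the requirements are $\kappa$-th powers of distances in a metric, for a fixed $\kappa\ge1$, we give an $O(\log n)$-approximation for broadcast that respects the hop bound exactly. The earlier ratio, stated for the Euclidean case, was $O((\log n)^\kappa)$.

## 1 Introduction

A wireless node saves energy by transmitting over short distances and letting other nodes forward its messages. Each forwarding step adds delay, so one would like to economize on energy while limiting the number of hops.

The input is a complete digraph on a set $V$ of $n\ge3$ nodes, with nonnegative rational requirements $c(u,v)$, and an integer $1\le d<n$. In a spanning subgraph $H$, node $u$ pays the largest requirement of an arc leaving it, or zero if there is none. The *power* $p(H)$ is the sum of these payments. We minimize it under one of three constraints.

1. **Min-Power Bounded-Hops Broadcast:** $H$ is an outgoing arborescence of depth at most $d$ from a given root $r$.
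2. **Min-Power Bounded-Hops Strong Connectivity:** every node reaches every other node by at most $d$ arcs of $H$.
3. **Min-Power Bounded-Hops Symmetric Connectivity:** the pairs joined in both directions in $H$ form a graph of diameter at most $d$.

Write OPT for the minimum power. An $(\alpha,\beta)$ *bicriteria approximation* meets the constraint with $\alpha d$ in place of $d$ and has power at most $\beta\cdot\mathrm{OPT}$. We call $\alpha$ the *hop factor*. Logarithms are binary unless written $\ln$.

Calinescu, Kapoor and Sarwat [8] gave $(O(\log n),O(\log n))$ bicriteria approximations for all three problems, extending the bound of Marathe et al. [21] for bounded-diameter spanning trees. Keeping the hop bound exactly, Directed Steiner Tree algorithms [9] give ratio $O(n^\epsilon)$ for broadcast. For undirected edge-weighted trees, Kapoor and Sarwat [19] and Hershkowitz and Huang [17] trade one criterion against the other. The latter obtain hop factor $O(\log n/\log\log n)$ with a polylogarithmic, but superlogarithmic, cost ratio. Chekuri and Jain [11] obtain logarithmic bounds in both criteria for Steiner trees in planar digraphs. On the negative side, Hershkowitz and Huang [18] give a conditional $\log^{2-\epsilon}n$ lower bound on the cost ratio of spanning trees when the length bound may be exceeded by a factor less than two.

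In the *Euclidean case*, $c(u,v)=\|u-v\|^\kappa$ for points in the plane. Here broadcast has approximation schemes for constant $d$ [4, 14], and [8] gives ratio $O((\log n)^\kappa)$ for arbitrary $d$. Althaus et al. [3] obtain ratio $O(\log n)$ for bounded-hops trees in a metric, when the objective is the sum of the edge lengths.

Our main result (Theorem 8) is a deterministic polynomial-time
$$\Big(O\Big(\frac{\log n}{\epsilon^2\log\log n}\Big),\ (1+\epsilon)\ln n\Big)$$
bicriteria approximation for broadcast with arbitrary requirements, for every fixed $0<\epsilon\le1$. It extends to symmetric connectivity and, with power ratio $(2+\epsilon)\ln n$, to strong connectivity.

Set Cover shows that the constant $1$ cannot be lowered unless P = NP. Theorem 18 gives a matching lower bound on the order of the hop factor. It assumes FPT ≠ W[1], uses asymmetric requirements, and applies to deterministic algorithms with any polylogarithmic power ratio.

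For requirements that are a fixed power $\kappa\ge1$ of a metric, Theorem 15 gives ratio $O(\log n)$ for broadcast with no violation of the hop bound. For integer $\kappa\ge2$ this order is optimal in general metrics unless P = NP.

Our main algorithm keeps the phase structure of [8, 21]. It replaces the spiders of Klein and Ravi [20], used for power assignment in [7, 8], by larger branches found with color coding [2]. Guha and Khuller [15] earlier used richer spiders to lower the leading constant when there is no hop bound. Our key observation is that the greedy step loses a constant factor only on subtrees whose weight lies in a narrow window of scales. Each part of the optimum lies in that window for a small fraction of the run. The resulting averaging is in the spirit of the shifting technique [5]. The sources of the other ingredients are given where they are used.

Section 2 presents the broadcast algorithm, and Sections 3 and 4 treat strong and symmetric connectivity. Section 5 covers the Euclidean and metric cases. Section 6 proves the lower bound on the hop factor, and Section 7 lists open problems.

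## 2 Min-Power Bounded-Hops Broadcast

We begin with the standard reduction that limits the power ratio.

**Lemma 1.** *Fix $\epsilon>0$. Unless P = NP, no polynomial-time algorithm finds a spanning arborescence, of any depth, with power at most $(1-\epsilon)\ln n\cdot\mathrm{OPT}$. This holds even for $d=2$.*

*Proof.* For every fixed $\epsilon>0$, approximating Set Cover on instances of size $M$ within $(1-\epsilon)\ln M$ is NP-hard [12]. Create a root and a node for each set and each element, so $n\le M+1$. The root reaches the sets at cost 0, a set reaches its elements at cost 1, and all other arcs cost $M$. A cover gives a solution of depth two whose power is at most its size. In any solution of power less than $M$, the transmitting sets form a cover. □

We now define a node-weighted problem that serves all three connectivity constraints.

**Anchored instance.** We are given a digraph $D$ with node weights $w\ge0$, a set $R$ of $n$ *terminals* of weight zero, a root $r\in R$, and an integer $h\ge1$. At least one of the following holds:

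- (a) every nonterminal has an entering arc from a terminal;
- (b) the reverse of every arc is present.

**Branch.** A *branch* is a node set $F$ with a *head* $z\in F$ that reaches every node of $F$ by at most $h$ arcs of $D[F]$. Its *depth* is the largest distance from $z$ in $D[F]$. We assume that some branch with head $r$ contains $R$, and we write $B$ for the minimum weight of such a branch.

**Anchor.** Let $F$ be a branch containing a terminal. In case (a), its *anchor* is its head if that is a terminal, and otherwise a terminal with an arc to the head. In case (b), its anchor is any terminal of $F$. In both cases the anchor reaches all of $F$ by at most $2h$ arcs of $D[F\cup R]$.

Put $K=\lceil\log n\rceil$, and let $k$ be an integer with $16\le k\le K^{1/8}$. Bounded values of $n$ will be solved exactly. For $U\subseteq R$, a branch $F$ is *valid* if $|F\cap U|\ge k$. Its *density* is $w(F)/|F\cap U|$.

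### 2.1 Main Algorithm

The algorithm keeps a set $P$ of terminals from which all the others are already reachable. Each pass through the outer loop is a *phase*. It covers most of $P$ by valid branches and replaces the covered terminals by the anchors of those branches.

**Algorithm 1** Broadcast

**Require:** An anchored instance and the parameter $k$.
**Ensure:** A node set $Q\supseteq R$ satisfying Lemmas 5 and 6.

```
P ← R;  Q ← R
while |P| > K do
    U ← P;  A ← ∅
    while |U| > |P|/k do
        F ← Greedy(U)
        Q ← Q ∪ F;  U ← U \ F;  A ← A ∪ {anchor of F}
    P ← U ∪ A
add to Q a lightest branch with head r that contains P
return Q
```

### 2.2 Finding branches with few terminals

The next lemma combines color coding [2] with the Dreyfus–Wagner recurrence [13]. Algorithm 1 uses it, including in its last step, only for $t\le2K$, where the running time is polynomial.

**Lemma 2.** *Given $z$, $U\subseteq R$, $i\le h$ and $t$, we can find a lightest branch with head $z$, depth at most $i$ and at least $t$ nodes of $U$, or report that none exists. The algorithm is deterministic and takes $2^{O(t)}$ times polynomial time.*

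*Proof.* By [23], within this time we can list colorings $U\to\{1,\dots,t\}$ such that every $t$-subset of $U$ receives distinct colors in at least one of them. Fix a coloring. Let $f(z,i,S)$ be the minimum weight of a branch with head $z$ and depth at most $i$ that contains every color of the nonempty set $S$.

If $S$ consists of the color of $z$, then $f(z,i,S)=w(z)$. Otherwise $f(z,i,S)$ is the minimum of the following terms, an empty minimum being infinite:

- $w(z)+f(y,i-1,S)$, for arcs $zy$, if $i\ge1$;
- $f(z,i,S')+f(z,i,S\setminus S')-w(z)$, for $\emptyset\ne S'\subsetneq S$.

Each term bounds from above the weight of a suitable branch, obtained by taking a union. Conversely, take a breadth-first tree of an optimal branch and one witness for each color. If all witnesses lie in the subtree of one child of $z$, a term of the first kind is at most the optimum. Otherwise the witnesses split into two groups whose tree paths share only $z$, and a term of the second kind is at most the optimum. □

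### 2.3 Determining a valid branch of low density

One expensive node may serve far more than $K$ terminals. Besides the branches of Lemma 2, we therefore grow a *fan* at every node by attaching small branches to it one at a time.

**Algorithm 2** Greedy($U$)

**Require:** A set $U\subseteq R$ with $|U|\ge k^2$.
**Ensure:** A valid branch satisfying Lemma 3.

```
for all nodes z do
    for t = k, ..., 2K do
        list a lightest branch with head z and ≥ t nodes of U, if one exists
    F ← {z}
    loop
        among all 1 ≤ t < k and all branches X of depth ≤ h−1 whose head
          is an out-neighbor of z and which have ≥ t nodes of U \ F,
          find a pair (X, t) minimizing w(X)/t
        if there is no such pair then leave the loop
        F ← F ∪ X;  if F is valid then list F
return a listed branch of minimum density
```

Every addition to a fan covers a new terminal, so the procedure takes polynomial time by Lemma 2. Every call from Algorithm 1 has $|U|>K/k\ge k^2$.

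### 2.4 Analysis and Correctness

We first analyze Algorithm 2 and then Algorithm 1. Fix a breadth-first tree $T$ of an optimal branch, so $w(T)=B$. If $B=0$, every branch that is bought has weight zero, so assume $B>0$.

For an integer $u\ge1$ put $\lambda=B/u$. At *scale* $u$, a node of $T$ is *heavy* if its weight exceeds $K\lambda/k$, and *light* otherwise. Terminals are always light. The components of $T$ minus its heavy nodes are the *blocks*. A block is *medium* if its weight lies in $(\lambda/k,\ k^2\lambda]$.

Let $J=\lfloor\log n\rfloor+1$. For $0\le j<J$, let $\beta_j$ be the total weight of the nodes that lie in a medium block at some scale $u\in[2^j,2^{j+1})$. Put
$$\eta_j=\beta_j/B+1/k .$$
These quantities do not depend on the choices made by the algorithm.

**Lemma 3.** *If $u=|U|\ge k^2$ and $2^j\le u<2^{j+1}$, then Greedy($U$) returns a valid branch of density at most $(1+7\sqrt{\eta_j})\,B/u$.*

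*Proof.* Since $T$ contains $U$, some branch is listed. Let $\rho$ be the minimum listed density, and write $\eta=\eta_j$. We work at scale $u$ and assign the terminals of $U$ to subtrees of $T$.

*Cutting the blocks.* While a block has at least $K$ unassigned terminals, take a deepest node $v$ whose current subtree in the block has at least $K$ of them. Start with $v$ and add its child subtrees until the count reaches $K$. The count is then below $2K$. Call the result a *piece* and assign these terminals to it. Delete the child subtrees that were used, but keep $v$.

When this stops, assign the remaining terminals of the block to what is left of it. This remainder is also a piece if it has at least $k$ assigned terminals. It is a *stub* if it has between $1$ and $k-1$.

There are at most $u/K$ cuts, and each duplicates one light node. Hence the pieces and the heavy nodes together weigh at most $B+B/k$. A piece $X$ with $t(X)$ assigned terminals is a branch with $k\le t(X)\le2K$, so
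$$\rho\,t(X)\le w(X).\tag{1}$$

Discard the stub of the block containing $r$ and the stubs of blocks heavier than $k^2\lambda$. There are at most $1+u/k^2$ such blocks, so at most $2u/k$ terminals are lost.

Every remaining stub is headed by a child of a heavy node. Those from medium blocks weigh at most $\beta_j$ in total. The others number at most $u$ and weigh at most $\lambda/k$ each. So the remaining stubs weigh at most $\eta B$.

*The fans.* Put $\mu=4\sqrt\eta\,\lambda$. We may assume $\rho>\mu$. Let $z$ be heavy, and suppose the remaining stubs attached to $z$ have $t_z$ assigned terminals and total weight $s_z$.

Consider the fan $F$ at $z$ at the first moment when no available pair has $w(X)/t\le\mu$. Put $a_z=|F\cap U|$. Then $w(F)\le w(z)+\mu a_z$.

If a stub $X$ attached to $z$ has $t'\ge1$ assigned terminals outside $F$, then $(X,t')$ is an available pair, and so $t'<w(X)/\mu$. Thus $a_z\ge t_z-s_z/\mu$. If $a_z\ge k$, then $F$ is listed and $(\rho-\mu)a_z\le w(z)$. Whether or not $a_z\ge k$, we obtain
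$$(\rho-\mu)\,(t_z-s_z/\mu-k)\le w(z).\tag{2}$$

*Summing.* There are at most $uk/K\le u/k^2$ heavy nodes. Add (2) over these nodes, and add (1) over the pieces with $\rho$ lowered to $\rho-\mu$. This gives
$$(\rho-\mu)\,u\,(1-x)\le B(1+1/k),\qquad\text{where } x=\frac3k+\frac{\sqrt\eta}{4}.$$
Since $k\ge16$ and $1/k\le\eta\le17/16$, we have $1/k\le\sqrt\eta/4$ and $x\le\min\{1/2,\sqrt\eta\}$. Therefore
$$\rho\le\mu+\lambda\big(1+2(x+1/k)\big)\le(1+7\sqrt\eta)\lambda.\qquad\square$$

A single $\eta_j$ may be close to 1. The next lemma bounds their average.

**Lemma 4.** $\displaystyle\sum_{j<J}\beta_j\le12BJ\,\frac{\log k}{\log K}$.

*Proof.* Suppose a node lies in a medium block $C$ at scale $u$ and in a medium block $C'$ at scale $u'<u$. Put $\lambda=B/u$ and $\lambda'=B/u'$. Nodes that are light at $u$ are light at $u'$, so $C\subseteq C'$.

If $C=C'$, then $\lambda'/k<w(C)\le k^2\lambda$, so $u/u'<k^3$. Otherwise $C'$ contains a node that is heavy at $u$. Then $K\lambda/k<w(C')\le k^2\lambda'$, so $u/u'>K/k^3$.

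Consequently, if the node contributes to both $\beta_j$ and $\beta_{j'}$, then
$$|j-j'|<3\log k+1\quad\text{or}\quad|j-j'|>\log K-3\log k-1\ge\tfrac12\log K .$$
Split the $J$ indices into at most $3J/\log K$ intervals, each of at most $\lceil\frac12\log K\rceil$ consecutive indices. Within one interval the node contributes at most $3\log k+2\le4\log k$ times. □

**Lemma 5.** *The number $\Pi$ of phases is at most $\ln n/\ln(k/2)$. The root reaches every terminal by at most $(2\Pi+1)h$ arcs of $D[Q]$.*

*Proof.* A phase ends with $|U|\le|P|/k$. It also has $|A|\le|P|/k$, because its branches are valid. So $|P|$ shrinks by a factor of at least $k/2$. The last phase starts with $|P|>K\ge k/2$, which gives the bound on $\Pi$.

By induction and the definition of an anchor, after $i$ phases every terminal is within $2hi$ arcs of $D[Q]$ from some member of $P$. The last branch adds at most $h$ arcs. □

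**Lemma 6.** $\displaystyle w(Q)\le\Big(1+O\Big(\frac1{\log k}+\sqrt{\frac{\log k}{\log K}}\Big)\Big)B\ln n$.

*Proof.* The last branch weighs at most $B$. Consider an earlier branch that covers $a$ of the $u$ current members of $U$, where $2^j\le u<2^{j+1}$. By Lemma 3 it weighs at most $(1+7\sqrt{\eta_j})B\cdot a/u$.

We have $a/u\le1$, and $a/u\le\ln(u/(u-a))$ when $a<u$. Use the first bound for the last branch of a phase and the second for the others. The sum of $a/u$ over a phase is then at most $1+\ln k$. In the same way, the branches of one phase with $u\in[2^j,2^{j+1})$ contribute at most $1+\ln2<2$.

A phase that starts with $|P|=m$ uses only values $u>m/k$. Two phases later, $|P|\le4m/k^2\le m/(4k)$. Hence at most two phases meet any interval $[2^j,2^{j+1})$, and
$$\frac{w(Q)}B\le1+\frac{1+\ln k}{\ln(k/2)}\ln n+28\sum_{j<J}\sqrt{\eta_j}.$$
By Lemma 4 and the Cauchy–Schwarz inequality, the last sum is at most $J\sqrt{12\log k/\log K+1/k}$. □

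Take $k=\lfloor K^{\epsilon^2/C_0}\rfloor$ for a sufficiently large absolute constant $C_0$. Once $n$ exceeds a constant depending on $\epsilon$, we have $k\ge16$ and the error term of Lemma 6 is at most $\epsilon$. For smaller $n$, apply Lemma 2 with $t=n$. This proves:

**Theorem 7.** *For every fixed $0<\epsilon\le1$, a deterministic polynomial-time algorithm finds, in any anchored instance with $n\ge3$, a set $Q\supseteq R$ of weight at most $(1+\epsilon)B\ln n$. In $D[Q]$ the root reaches every terminal by $O(h\log n/(\epsilon^2\log\log n))$ arcs.*

To apply this to broadcast, let $R=V$ and $h=2d$. For each $v$ and each $p\in\{c(v,x):x\ne v\}$, create a node $[v,p]$ of weight $p$. It has an arc from $v$ and an arc to every $x\ne v$ with $c(v,x)\le p$. Condition (a) holds, and an optimal arborescence shows that $B\le\mathrm{OPT}$.

Given $Q$, let $v$ transmit with the largest $p$ for which $[v,p]\in Q$, if there is one. The total power is at most $w(Q)$, and every two arcs of a path between terminals become one hop. A breadth-first arborescence gives our main result.

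**Theorem 8.** *For every fixed $0<\epsilon\le1$, Min-Power Bounded-Hops Broadcast with arbitrary requirements has a deterministic polynomial-time algorithm whose output has power at most $(1+\epsilon)\ln n\cdot\mathrm{OPT}$ and depth $O\big(d\log n/(\epsilon^2\log\log n)\big)$.*

## 3 Min-Power Bounded-Hops Strong Connectivity

As in [8], we join an outgoing and an incoming arborescence at an arbitrary root $r$. An optimal solution contains one of each kind with depth at most $d$. Theorem 8 supplies the outgoing one.

In an incoming arborescence every node has at most one outgoing arc, so its power is the sum of its requirements. Let $R=V$ and $h=2d$. For each ordered pair $v\ne x$, create a node $[x,v]$ of weight $c(v,x)$, with an arc from $x$ and an arc to $v$. Condition (a) holds and $B\le\mathrm{OPT}$.

Apply Theorem 7 and select the arc $vx$ whenever $[x,v]\in Q$. The selected arcs have power at most $w(Q)$. Paths from $r$ in $D[Q]$, read backwards, give paths to $r$. Running both algorithms with $\epsilon/2$ and taking the union, we obtain:

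**Theorem 9.** *For every fixed $0<\epsilon\le1$, Min-Power Bounded-Hops Strong Connectivity with arbitrary requirements has a deterministic polynomial-time algorithm whose output has power at most $(2+\epsilon)\ln n\cdot\mathrm{OPT}$ and diameter $O\big(d\log n/(\epsilon^2\log\log n)\big)$.*

## 4 Min-Power Bounded-Hops Symmetric Connectivity

Use the terminals $V$ and the nodes $[v,p]$ of Section 2, now joined by undirected edges. Join $v$ to every $[v,p]$. For $u\ne v$, join $[u,p]$ to $[v,p']$ when $p\ge c(u,v)$ and $p'\ge c(v,u)$. Condition (b) holds. Choose $r$ arbitrarily and let $h=d+2$.

If $p^*$ gives the node powers of an optimal solution, then $V\cup\{[v,p^*(v)]:v\in V\}$ is a branch with head $r$. Hence $B\le\mathrm{OPT}$.

Conversely, give $v$ the largest power $p$ with $[v,p]\in Q$. A path of $D[Q]$ projects to a walk that is no longer and whose links work in both directions. The diameter is at most twice the largest distance from $r$. Therefore:

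**Theorem 10.** *For every fixed $0<\epsilon\le1$, Min-Power Bounded-Hops Symmetric Connectivity with arbitrary requirements has a deterministic polynomial-time algorithm whose output has power at most $(1+\epsilon)\ln n\cdot\mathrm{OPT}$ and diameter $O\big(d\log n/(\epsilon^2\log\log n)\big)$.*

## 5 Approximation for Min-Power Bounded-Hops Broadcast in the Euclidean and metric cases

Let $c(u,v)=\delta(u,v)^\kappa$, where $\delta$ is a metric on $V$ and $\kappa\ge1$ is fixed. The notation of this section is local, and hidden constants depend on $\kappa$.

Shortcutting reduces depth by a factor $s$ at the price of a factor $s^{\kappa-1}$ in power [8]. Applying it uniformly causes the exponent $\kappa$ in the earlier ratio. We instead speed up different transmissions by different amounts. The algorithm merges terminals under the guidance of a linear program, an approach used for buy-at-bulk design in [10]; see also [22].

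### 5.1 Timed relays

A *relay* $e$ consists of a center $v$ and a radius $\rho_e\in\{\delta(v,x):x\ne v\}$. Its *ball* is $\{x:\delta(v,x)\le\rho_e\}$, and its weight is $w_e=\rho_e^\kappa$. A *timed relay* is a relay together with a *delay* $t_e\in(0,1]$. Its *price* is $w_et_e^{1-\kappa}$.

Given a set $E$ of timed relays, we may move between any two nodes of the ball of $e\in E$ in time $t_e$. Let $\tau_E(x)$ be the least time needed to get from $r$ to $x$.

**Lemma 11.** *Let $C'\ge1$, and suppose $\tau_E(x)\le C'd$ for all $x$. In polynomial time we can find a spanning arborescence of depth at most $d$ whose power is at most $2^\kappa(C'+1)^{\kappa-1}$ times the total price of $E$.*

*Proof.* Write $\tau=\tau_E$. For each $e\in E$, fix a node $\mathrm{in}(e)$ of its ball with least $\tau$. For each $x\ne r$, fix $e(x)\in E$ whose ball contains $x$ and for which $\tau(x)=\tau(\mathrm{in}(e(x)))+t_{e(x)}$. Repeating the step $x\mapsto\mathrm{in}(e(x))$ leads to $r$.

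Put $x$ in layer $\lceil\tau(x)/C'\rceil$. Its parent $\pi(x)$ is the first node of this walk that lies in a lower layer. The resulting depth is at most $d$.

The relays used between $x$ and $\pi(x)$ are distinct and have total delay at most $C'+1$. By the triangle inequality and Hölder's inequality, with sums taken over these relays,
$$c(\pi(x),x)\le\Big(\sum2\rho_e\Big)^\kappa\le2^\kappa(C'+1)^{\kappa-1}\sum w_et_e^{1-\kappa}.$$
Each of these relays is $e(x')$ for some $x'$ with $\pi(x')=\pi(x)$. The relay determines $\tau(x')$ and the rest of the walk, and hence determines $\pi(x')$. So different parents use disjoint sets of relays. Summing the inequality over the farthest child of each parent proves the lemma. □

### 5.2 The algorithm

A *chain* for $x\ne r$ is a sequence of at most $d$ distinct relays in which the first ball contains $x$, the last contains $r$, and consecutive balls intersect. We minimize $\sum_ew_ey_e$ subject to the existence, for every $x\ne r$, of a distribution on its chains with
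$$\Pr[e\text{ is in the chain of }x]\le y_e\qquad\text{for all }e .$$

This is a linear program of polynomial size. Send a unit flow for $x$ through at most $d$ layers of relays, and bound its total flow through the copies of $e$ by $y_e$. Decomposing the flow and removing repetitions gives distributions of polynomial support. An optimal arborescence gives an integral solution, so the optimum $B$ satisfies $0<B\le\mathrm{OPT}$.

Set
$$\lambda_j=2^jB/n,\qquad\gamma=1-\frac1{2\lceil\kappa\rceil},\qquad C=\frac4{1-\gamma},$$
and note that $\gamma^\kappa\ge1/2$. In a chain $e_1,e_2,\dots$, the *level* of $e_a$ is the least $i\ge0$ with $w_{e_1}+\dots+w_{e_a}\le\lambda_i$.

At *stage* $j$, a relay of level $i$ is given delay $\gamma^{\max\{0,j-i\}}$. The *prefix* of the chain consists of the relays of level at most $j$. The next relay, if there is one, is the *exit*. The relays of level $i\le j$ weigh at most $\lambda_i$ in total, so the price of the prefix is at most
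$$\sum_{i\le j}\lambda_i\gamma^{(j-i)(1-\kappa)}\le\sum_{i\le j}\lambda_j\gamma^{j-i}\le\frac{\lambda_j}{1-\gamma}.\tag{3}$$

For a random chain of $x$ at stage $j$, we use three quantities:

- $\Phi_j(x)$, the expected total delay;
- $\sigma_j(x)$, the expected delay of the prefix;
- $\xi$, the level of the exit, with $\xi=\infty$ if there is none.

Clearly $\Phi_0(x)\le d$. On passing to a stage $j'>j$, no delay increases. The delays in the prefix are multiplied by at most $\gamma$, and so is the unit delay of the exit if $\xi<j'$. Thus
$$\Phi_j(x)-\Phi_{j'}(x)\ge(1-\gamma)\big(\sigma_j(x)+\Pr[\xi<j']\big).\tag{4}$$

Let $m$ be the least value, possibly $\infty$, with $\Pr[\xi\le m]\ge1/2$. A chain in the support is *admissible* at stage $j$ if $\xi\ge m$ and its prefix has delay at most $4\sigma_j(x)$. By Markov's inequality, this has probability at least $1/4$.

Let $Z_j(x)$ be the set of relays that occur in the prefix, or as the exit, of an admissible chain of $x$. For $e\in Z_j(x)$, fix one such chain. The *leg* from $x$ to $e$ is its initial part through $e$, with the delays of stage $j$.

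Finally, let $j(e)$ be the least index with $\lambda_{j(e)}\ge2(\lambda_j+w_e)$. Then $j(e)>j$ and $\lambda_{j(e)}<4(\lambda_j+w_e)$.

**Algorithm 3** MetricBroadcast

**Require:** An optimal solution of the linear program.
**Ensure:** A spanning arborescence of depth at most $d$.

```
A_0 ← V \ {r};  all other A_j ← ∅;  E ← ∅
for j = 0, 1, 2, ..., as long as some A_i with i ≥ j is nonempty, do
    U ← A_j
    1. for each x ∈ U having an admissible chain with no exit:
           add that chain, with the delays of stage j, to E;  remove x from U
    2. while some e has |Y| λ_j ≥ 2 λ_{j(e)}, where Y = {x ∈ U : e ∈ Z_j(x)}:
           add to E the leg from x to e for every x ∈ Y
           put into A_{j(e)} a node v ∈ Y minimizing Φ_j(v) + Φ_{j(e)}(v)
           U ← U \ Y
    3. put the remaining members of U into A_{j+1}
apply Lemma 11 to E with C' = 2C
```

### 5.3 Analysis

**Lemma 12.** *At stage $j$, the leg from $x$ to $e$ has delay at most $C\big(\Phi_j(x)-\Phi_{j(e)}(x)\big)$.*

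*Proof.* If $e$ lies in the prefix, the delay is at most $4\sigma_j(x)$ and (4) applies.

If $e$ is the exit, the delay is at most $4\sigma_j(x)+1$. The weight of the chain through $e$ is at most $\lambda_j+w_e\le\lambda_{j(e)-1}$, so the level of $e$ is less than $j(e)$. By admissibility that level is at least $m$. Hence $\Pr[\xi<j(e)]\ge1/2$, and (4) applies again. □

**Lemma 13.** *Algorithm 3 has $O(\log n)$ stages, and the total price of $E$ is $O(B\log n)$.*

*Proof.* Consider $U$ at the start of step 3. Every admissible chain of $x\in U$ has an exit, so its prefix and exit together weigh more than $\lambda_j$. Taking expectations gives
$$\frac{\lambda_j}4\le\sum_{e\in Z_j(x)}y_e\min\{w_e,\lambda_j\}.$$
Since step 2 has ended, each $e$ belongs to $Z_j(x)$ for fewer than $8(\lambda_j+w_e)/\lambda_j$ nodes $x\in U$. Also $\min\{w_e,\lambda_j\}(\lambda_j+w_e)\le2w_e\lambda_j$. Summing over $x\in U$, we get
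$$|U|\lambda_j\le64B.$$
In particular, step 3 moves nodes only when $j\le\log n+6$.

Give potential $\lambda_i$ to each node waiting to be processed at stage $i$. The total starts at no more than $B$. Step 3 raises it by at most $64B$ per stage, and so by $O(B\log n)$ overall.

Each removal in step 1 lowers the potential by $\lambda_j$ and costs $O(\lambda_j)$, by (3). Each iteration of step 2 lowers it by at least $|Y|\lambda_j/2$. That iteration buys parts of $|Y|$ prefixes and at most one copy of $e$ with delay 1. Since $w_e\le\lambda_{j(e)}/2\le|Y|\lambda_j/4$, it costs $O(|Y|\lambda_j)$.

The total price is therefore $O(B\log n)$. The potential never exceeds $O(B\log n)$, so $A_j$ is empty unless $\lambda_j=O(B\log n)$. This bounds the number of stages. □

**Lemma 14.** *For the final set $E$, every $x\in A_j$ has $\tau_E(x)\le2C\,\Phi_j(x)$.*

*Proof.* We use downward induction on $j$. If $x$ is handled in step 1, then $\tau_E(x)\le4\sigma_j(x)\le4\Phi_j(x)$. If it is handled in step 3, use $\Phi_{j+1}(x)\le\Phi_j(x)$.

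Otherwise $x$ belongs to a set $Y$ of step 2, with chosen node $v$. Write $j'=j(e)$. Travel from $r$ to $v$, along the leg of $v$ into the ball of $e$, and back along the leg of $x$. By induction and Lemma 12,
$$\tau_E(x)\le2C\Phi_{j'}(v)+C\big(\Phi_j(v)-\Phi_{j'}(v)\big)+C\big(\Phi_j(x)-\Phi_{j'}(x)\big).$$
The first two terms sum to $C(\Phi_j(v)+\Phi_{j'}(v))$. By the choice of $v$, this is at most $C(\Phi_j(x)+\Phi_{j'}(x))$. The total is at most $2C\Phi_j(x)$. □

Taking $j=0$ gives $\tau_E(x)\le2Cd$ for every $x$. Lemmas 11 and 13 now yield:

**Theorem 15.** *Fix $\kappa\ge1$. If the requirements are $\kappa$-th powers of a metric, Min-Power Bounded-Hops Broadcast has a deterministic polynomial-time $O(\log n)$-approximation whose output has depth at most $d$. This includes the Euclidean case in any dimension.*

**Lemma 16.** *For every fixed integer $\kappa\ge2$, the ratio of Theorem 15 is optimal in general metrics up to a constant factor, unless P = NP.*

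*Proof.* Take a Set Cover instance of size $M$. Create a root, a node for each set $S$ and each element $x$, and a node $[S,x]$ whenever $x\in S$. Join $S$ to $[S,x]$ by an edge of length 1. Join $r$ to each $S$, and each $[S,x]$ to $x$, by a *wire* of length $M$.

Subdivide the wires until the $\kappa$-th powers of the lengths of all their edges sum to at most $1/2$. Polynomially many nodes suffice. Use the shortest-path metric and $d=n-1$. A cover by $q$ sets gives power at most $q+1$.

Conversely, consider a solution of power less than $M$. All its radii are less than $M$. The wires at an element $x$ must be entered by a transmission that crosses a unit edge of some set containing $x$. Such a transmission has power at least 1. Distinct sets are at distance at least $2M$, so one transmission crosses unit edges of at most one set. This gives a cover whose size is at most the power. The hardness quoted in Lemma 1 finishes the proof. □

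## 6 The hop factor cannot be improved

We reduce from $q$-Clique, with $q\ge3$, on a graph $\Gamma$ with $N$ vertices. Notation is again local. Fix an integer $c_0\ge1$, and put
$$\ell=\lceil\log N\rceil,\qquad h=\binom q2,\qquad L=2h+1,\qquad G=\ell^{c_0+2}/3 .$$
We assume throughout that $N$ exceeds a suitable computable function of $q$. Other instances are solved by brute force.

The first step is a Directed Steiner Tree gadget. Its architecture of records, labels and charging along fixed histories is due to Hajiaghayi and Yun [16] and Belgi and Nutov [6], and the label map below is that of [6, Section 3]. We need only polylogarithmically many targets, so we combine it with an error-correcting code and give a complete proof.

**Lemma 17.** *In time $N^{O(1)}$, with exponent independent of $q$, we can build an acyclic digraph with $O(N^3)$ nodes, a source, and $k$ sinks called targets, where $2\le k\le\ell^{O_q(1)}$. Every path from the source to a target has $L$ arcs. Some nodes, called decisions, have prices and may be traversed only if bought. Moreover:*

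1. *If $\Gamma$ has a $q$-clique, decisions of total price $h$ suffice to reach all targets.*
2. *Otherwise, decisions of total price $P$ reach at most $kP/G$ targets.*

*Proof.* **Choices.** Name the vertices of $\Gamma$ by vectors of $\mathbb F_2^\ell$. There is one *round* for each of the $h$ pairs of positions in a clique. A *choice* in a round is an ordered edge of $\Gamma$, which proposes vertices for the two positions.

For each position, require that consecutive rounds containing it propose the same vertex. These are at most $m=q^2\ell$ homogeneous linear equations over $\mathbb F_2$. Let $f(\phi)\in\mathbb F_2^m$ be the contribution of choice $\phi$ to them. A $q$-clique exists exactly when some sequence of choices, one per round, has $\sum_if(\phi_i)=0$.

Let $g=\lceil8(c_0+2)\log\ell\rceil$. Choose a rational $0<\theta<1/2$, depending only on $q$, with $hH(\theta)\le1/8$, where $H$ is binary entropy. Put
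$$b=\lceil(h+1)/\theta\rceil,\qquad C=4bhq^2,\qquad e=\lceil2m/(gC)\rceil .$$

Encode $f\in\mathbb F_2^m$ by a Reed–Solomon code over $\mathbb F_{2^e}$ of dimension $gC/2$ and length $gC$. This is possible for large $N$, and the encoding is $\mathbb F_2$-linear. Arrange the symbols as the columns of $g$ binary $e\times C$ matrices $F_1,\dots,F_g$. If $f\ne0$, at least half of the columns are nonzero.

**Tests.** By [1], we can construct a multiset of $O((eg2^g)^2)$ vectors in $\mathbb F_2^{eg}$ on which every nonzero linear form has bias at most $2^{-g}$. A *test* consists of a member $(y_1,\dots,y_g)$ of this multiset and column indices $a_1,\dots,a_g\in\{1,\dots,C\}$. The number of tests is $M=\ell^{O_q(1)}$.

The *answer* of $f$ to a test is the vector $u^*\in\mathbb F_2^g$ with $u_j^*=y_j^\top F_j\mathbf 1_{a_j}$, where $\mathbf 1_a$ is a unit vector. It is linear in $f$. For $f\ne0$ and any fixed $\Delta\in\mathbb F_2^g$, we claim that a uniform test satisfies
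$$\Pr[u^*=\Delta]\le2\cdot2^{-g/4}.\tag{5}$$

Indeed, suppose $\nu$ of the selected columns are nonzero. They give $\nu$ independent linear forms in $(y_1,\dots,y_g)$, so by Fourier expansion the conditional probability is at most $2^{-\nu}+2^{-g}$. If $\pi_j$ is the fraction of nonzero columns in $F_j$, then
$$\mathbb E\,2^{-\nu}=\prod_j(1-\pi_j/2)\le\exp(-g/4).$$
This proves (5).

**Records and labels.** A *seed* consists of $b$ vectors of $\mathbb F_2^C$ for each $j\le g$. There are $t=2^{gbC}=\ell^{O_q(1)}$ seeds. For each seed, a choice $\phi$ has one *record*. It lists the seed and the product $F_jz$ for each seed vector $z$ belonging to $j$, where the matrices encode $f(\phi)$. Its length in bits is
$$gb(C+e)\le gb(C+1)+\ell/(2h)\le\ell/h .$$

Given a record, a test and a claimed answer $u\in\mathbb F_2^g$, form a *label* by replacing each seed vector $z$ belonging to $j$ with
$$z+\big(y_j^\top F_jz+u_jz[a_j]\big)\mathbf 1_{a_j}.$$
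This can be computed from the record without knowing the choice. There are $t$ possible labels.

Only coordinate $a_j$ of $z$ changes. It becomes $(1+u_j^*+u_j)z[a_j]$ plus a function of the other coordinates. So if $u$ differs from the true answer of $\phi$ in $\omega$ positions, the records of $\phi$ yield exactly $2^{-b\omega}t$ labels.

**The digraph.** A *state* is a sequence of at most $h$ strings of the length of a record. There are $O(N)$ states, and the empty one is the source. For each state $\sigma$ of length $i-1<h$ and each choice $\phi$ of round $i$, create a decision of price $t^{1-i}$. It has an arc from $\sigma$ and arcs to the $t$ extensions of $\sigma$ by a record of $\phi$.

A target is a test together with $h$ labels, so $k=Mt^h$. A *reply* is a list of claimed answers $u_1,\dots,u_h$ with sum zero. A state of length $h$ has an arc to a target if some reply turns its records into the labels of that target, under the test of that target. The bounds on size and construction time follow.

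**Proof of 1.** Take choices with $\sum_if(\phi_i)=0$. In round $i$, buy the decision for $\phi_i$ at each of the $t^{i-1}$ states reached. Each round costs 1. For every test the true answers form a reply, and they yield every sequence of labels.

**Proof of 2.** For each reached nonempty state, fix one reached and bought decision entering it. Every reached state now has a fixed history of decisions. For each reached target, fix a reached state of length $h$ and a reply that witness it.

Suppose first that the answer in some round $i$ is wrong in more than $\theta g$ positions, relative to the choice in this history. Charge the target to the decision of that round. For a fixed decision there are $M$ tests and at most $2^{gh}$ replies. The test and reply determine the first $i-1$ labels. They leave at most $2^{-b\theta g}t$ possibilities for label $i$, and $t^{h-i}$ for the later labels. So the decision receives at most
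$$2^{gh-b\theta g}Mt^{h-i+1}\le2^{-g}k\,t^{1-i}$$
such charges.

Charge every other target to the decision of round $h$. This decision determines all the choices, and their sum $f$ is nonzero. There are at most $2^{hH(\theta)g}\le2^{g/8}$ patterns of errors $\Delta_1,\dots,\Delta_h$. For a given pattern, the claimed answers sum to zero only if the answer of $f$ is $\sum_i\Delta_i$. By (5), this holds for at most $2\cdot2^{-g/4}M$ tests.

The pattern and the test determine all labels but the last. So the decision receives at most
$$2\cdot2^{-g/8}Mt=2\cdot2^{-g/8}k\,t^{1-h}$$
further charges. Altogether at most $3\cdot2^{-g/8}kP\le kP/G$ targets are reached. □

In a broadcast instance the unused nodes of the gadget must be reached too. We reach them by long paths of cost zero, as in [18]. We then stack copies of the gadget so that the lengths of these paths accumulate.

**Theorem 18.** *Let $c_0$ be a constant and let $\psi$ be a computable, nondecreasing, unbounded positive function. Unless FPT = W[1], Min-Power Bounded-Hops Broadcast with asymmetric requirements has no deterministic polynomial-time*
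$$\Big(\frac{\log n}{\psi(n)\log\log n},\ (\log n)^{c_0}\Big)$$
*bicriteria approximation, even if the guarantee is required only for large $n$. The same holds for Min-Power Bounded-Hops Strong Connectivity.*

*Proof.* We may take $c_0$ to be a positive integer. Let $s=\lfloor\ell/\log k\rfloor$, so that $s\le\ell$ and $s=\Omega_q(\ell/\log\ell)$.

Arrange copies of the gadget in levels $0,\dots,s-1$. The root $r$ *owns* the single copy of level 0. Each target at level $i<s-1$ owns one copy of level $i+1$. Prices at level $i$ are multiplied by $k^{-i}$. The requirements are as follows.

- A gadget arc leaving a decision costs the scaled price of that decision. Other gadget arcs cost 0.
- The root has an arc of cost 0 to the source of every copy.
- From the owner of each copy there is a path of cost 0 through $L$ new nodes. The last of them has an arc of cost 0 to every node of the copy.
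- Every node has an arc of cost 0 to $r$.
- All remaining arcs cost $G$.

Add $N$ dummy nodes joined to $r$ in both directions at cost 0, and let $d=2L+3$. There are at most $k^s\le2N$ copies, so $N\le n=O(N^4)$.

Suppose $\Gamma$ has a $q$-clique. Use the decisions of Lemma 17(1) in every copy, at power $h$ per level. Every target is then within $L+1$ hops of $r$. Through the paths from the owners, every node is within $2L+2$ hops. Both problems therefore have $\mathrm{OPT}\le sh$.

Suppose $\Gamma$ has no $q$-clique. We claim that no spanning arborescence $T$ has both depth less than $s(L+1)$ and power less than $G$. Such a $T$ uses no arc of cost $G$. Call a target *direct* if its path in $T$ enters its copy by the arc from $r$ to the source. Any other target is at least $L+1$ hops deeper than the owner of its copy.

Choose a uniform target of the level-0 copy, then a uniform target of the copy it owns, and continue through all $s$ levels. By the depth bound, at least one chosen target is direct. A given copy of level $i$ is visited with probability $k^{-i}$. If its transmitting decisions have unscaled price $P$, then by Lemma 17(2) at most a $P/G$ fraction of its targets are direct. Taking expectations,
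$$1\le\sum_{\text{copies}}k^{-i}P/G\le p(T)/G,$$
a contradiction.

Now run the assumed algorithm. For strong connectivity, extract from its output a breadth-first arborescence rooted at $r$. For large $N$ the hop factor is $O(\ell/(\psi(N)\log\ell))$, which is less than $s/3$. Also $(\log n)^{c_0}sh<G$.

So the arborescence has depth less than $s(L+1)$ and power less than $G$ exactly when $\Gamma$ has a $q$-clique. The exponent of the running time does not depend on $q$. Hence Clique is fixed-parameter tractable. □

## 7 Conclusions and Open Problems

For broadcast with arbitrary requirements, we obtained power ratio $(1+\epsilon)\ln n$ and hop factor $O(\log n/\log\log n)$ for every fixed $\epsilon>0$. Assuming FPT ≠ W[1], the leading constant of the first bound and the order of the second are optimal for deterministic polynomial-time algorithms, in the sense of Lemma 1 and Theorem 18. The improvement is asymptotic, and we made no attempt to optimize the constants or the dependence on $\epsilon$.

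For strong connectivity, our power ratio has leading constant $2+\epsilon$, and we do not know whether $1+\epsilon$ is possible with the same hop factor. Theorem 18 relies on asymmetric requirements, so smaller hop factors may be attainable for symmetric ones. Finally, Lemma 16 uses a non-Euclidean metric. It leaves open whether broadcast in the plane has a constant approximation ratio when $d$ is part of the input.
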